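\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{A Short Convergence Proof for the Lower Dimensional Linear Equation Approach to the M-Tensor Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the lower dimensional linear equation method of Li, Chen and Guan for the complementarity problem with a strong M-tensor, and give a short proof that it converges monotonically to a solution. The proof evaluates one inequality at two points, the next iterate and a feasible point. It starts from the definition of a strong M-tensor, and the only result it quotes is Brouwer's fixed point theorem. It also shows that the method started from zero finds the least solution. The same argument then gives the convergence of the improved method, which Li, Chen and Guan stated without proof.

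\medskip\noindent
{\bf Keywords} M-tensor complementarity problem, monotone convergence, least solution

\noindent
{\bf Mathematics Subject Classification} 15A69, 65K10, 90C33
\end{abstract}

\section{Introduction}

The tensor complementarity problem (TCP) replaces the matrix of a linear complementarity problem by a tensor. When this is a strong M-tensor, the problem is called an M-TCP. It may have many solutions. One of them is least, and is therefore also a sparsest solution \cite{LQX,Tamir}.

Several methods exploit this order structure. Tamir \cite{Tamir} extended the algorithm of Chandrasekaran \cite{Chandra} from Z-matrices to Z-functions. Xie, Li and Xu \cite{XLX} computed the least solution of a TCP from lower dimensional tensor equations, and Guan and Li \cite{GL} used linear subproblems and a feasible initial point. Li, Chen and Guan \cite{LCG} gave a method with linear subproblems that may start from zero. Their main result \cite[Theorem 1]{LCG} is that it converges to a solution of the M-TCP.

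The only proof of that result known to us is the original one. It shows that the index sets of the method are eventually constant, passes to the corresponding principal subtensor, and uses the fact that this subtensor is again a strong M-tensor. The iterates are then bounded by means of a theorem of Li, Guan and Wang \cite[Theorem 2.4]{LGW} on the largest nonnegative solution of an M-tensor equation. That theorem rests on a lattice argument and a Collatz--Wielandt inequality for tensors. Guo \cite[Theorem 5]{Guo} found a shorter proof of it, which runs a second iteration from above and uses the uniqueness theorem of Ding and Wei \cite{DW}.

In this paper we bound the iterates by a feasible point instead. The resulting proof has the following features.
\begin{itemize}
\item It uses no theorem on tensor equations, no subtensors and no stabilization of the index sets. The two facts on strong M-tensors that it needs are proved in a paragraph each.
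\item It identifies the limit as the least feasible point above the initial point.
\item It covers the step length $\alpha_k=1$, which performed best for the basic method in the experiments of \cite{LCG} but lay outside the theory there.
\item It also proves \cite[Theorem 2]{LCG}, on the improved method.
\end{itemize}

Trapping an increasing iteration below a supersolution is a classical idea \cite[Chapter 13]{OR}. The closest earlier use we know is by Guo \cite[Theorems 1 and 9, Corollary 2]{Guo}, for fixed splittings of the equation ${\cal A}x^{m-1}=b$ with $b\ge0$. Our observation is that it still works for the complementarity problem, with arbitrary $b$ and changing index sets, and that it comes from the same inequality as the residual estimate of \cite[Proposition 2]{LCG}.

Section 2 contains the whole proof for the basic method, and Section 3 treats the improved method. Section 4 gives two examples concerning the hypotheses.

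We close the introduction with notation. Let $m\ge2$, $[n]=\{1,\ldots,n\}$ and $e=(1,\ldots,1)^T$. For $I\subseteq[n]$, $x_I$ is a subvector of $x$ and $A_I$ is a principal submatrix of $A$. Inequalities and minima of vectors, and the powers $x^{[p]}$, are taken componentwise. The symbol $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

\section{Convergence of the Lower Dimensional Linear Equation Approach}

For a real tensor ${\cal A}=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, the vector ${\cal A}x^{m-1}$ has entries $\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, $i\in[n]$. The identity tensor $\cal I$ is the diagonal tensor with ${\cal I}x^{m-1}=x^{[m-1]}$.

\begin{definition}
The spectral radius $\rho({\cal B})$ is the largest modulus of a number $\lambda$ such that ${\cal B}x^{m-1}=\lambda x^{[m-1]}$ for some $x\neq0$. A strong M-tensor is a tensor ${\cal A}=s{\cal I}-{\cal B}$ with ${\cal B}\ge0$ and $s>\rho({\cal B})$. Its majorization matrix is $A=(a_{ij})$, where $a_{ij}=a_{ij\ldots j}$.
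\end{definition}

Fix a strong M-tensor $\cal A$ and a vector $b\in\mathbb R^n$. The M-TCP asks for $x$ with
\begin{equation}\label{tcp}
x\ge0,\qquad F(x):={\cal A}x^{m-1}-b\ge0,\qquad x^TF(x)=0.
\end{equation}
A point $z$ is \emph{feasible} if $z\ge0$ and $F(z)\ge0$. The off-diagonal entries of $\cal A$ and $A$ are nonpositive. In particular, the entries of ${\cal A}x^{m-1}-Ax^{[m-1]}$ are polynomials with nonpositive coefficients, so
\begin{equation}\label{basic}
F(v)\le F(x)+A\big(v^{[m-1]}-x^{[m-1]}\big)\qquad\text{whenever } 0\le x\le v.
\end{equation}

The next lemma is known: part (i) is due to Ding, Qi and Wei \cite[Theorem 3]{DQW}, and part (ii) then follows from the theory of M-matrices \cite{BP}. We prove both parts so that no work is left in a citation. For (i) we adapt the familiar fixed point proof of Perron's theorem, used for tensors in \cite{CPZ}, by a truncation like the one in the proof of Schaefer's fixed point theorem. Recall Brouwer's theorem: every continuous map of a closed simplex into itself has a fixed point.

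\begin{lemma}\label{lem}
{\rm(i)} There is a vector $u>0$ with ${\cal A}u^{m-1}>0$.

{\rm(ii)} For every nonempty $I\subseteq[n]$, the matrix $A_I$ is invertible and $A_I^{-1}\ge0$.
\end{lemma}

\begin{proof}
(i) On the simplex $\{y\ge0\mid e^Ty=1\}$ define
\[
g(y)={\cal B}\big(y^{[1/(m-1)]}\big)^{m-1},\qquad h(y)=g(y)+\tfrac1n\max\{s-e^Tg(y),0\}\,e .
\]
Then $h\ge0$ and $e^Th=\max\{s,e^Tg\}>0$, so $h/(e^Th)$ has a fixed point $w$. Put $u=w^{[1/(m-1)]}$ and $\lambda=e^Tg(w)$. If $\lambda\ge s$, the fixed point equation reads ${\cal B}u^{m-1}=\lambda u^{[m-1]}$, contrary to $s>\rho({\cal B})$. Hence $\lambda<s$, and the equation gives $sw=h(w)>g(w)\ge0$. Thus $u>0$ and ${\cal A}u^{m-1}=sw-g(w)>0$.

(ii) Dropping nonpositive terms gives $A_Iw_I\ge({\cal A}u^{m-1})_I>0$. Suppose that $A_Id\ge0$ and that $d$ has a negative entry. For a suitable $t>0$, the vector $q=d+tw_I$ is nonnegative and has an entry $q_i=0$. The signs of $A$ give $(A_Iq)_i\le0$, although $A_Iq>0$. So $A_Id\ge0$ implies $d\ge0$. Applying this to $\pm d$ with $A_Id=0$, and then to the columns of $A_I^{-1}$, proves (ii).
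\end{proof}

We now describe the method. Let $x\ge0$, $I=\{i\mid F_i(x)<0\}$ and $\delta\in\mathbb R^I$ with $\delta\le0$. Define the nonnegative vector $x^+=T(x,\delta)$ by
\begin{equation}\label{step}
A_I\big((x_I^+)^{[m-1]}-x_I^{[m-1]}\big)=-\delta,\qquad x_i^+=x_i\quad(i\notin I).
\end{equation}
By Lemma \ref{lem}(ii), $x^+$ is well defined and $x^+\ge x$. If $I$ is empty, then $x^+=x$.

\medskip\noindent
{\bf Algorithm 1 (Li, Chen and Guan \cite{LCG}).}
\begin{itemize}
\item[] {\bf Initial.} Choose step lengths with $0<\alpha_{\min}\le\alpha_k\le1$, and a point $x^{(0)}\ge0$ with
\begin{equation}\label{init}
x_i^{(0)}F_i(x^{(0)})\le0\qquad\text{for all } i\in[n].
\end{equation}
\item[] {\bf Iteration.} For $k=0,1,\ldots$, set
\[
I_k=\{i\mid F_i(x^{(k)})<0\},\qquad \delta^{(k)}=\alpha_kF_{I_k}(x^{(k)}),\qquad x^{(k+1)}=T(x^{(k)},\delta^{(k)}).
\]
\end{itemize}
In practice one stops when $\min\{F(x^{(k)}),x^{(k)}\}$ is small. We study the infinite sequence.

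\medskip\noindent
{\bf Remark 1.} This formulation contains the one in \cite{LCG}. There $\alpha_k<1$, and the rule outside $I_k$ is written $x_i^{(k+1)}=x_i^{(k)}=0$. That rule presupposes that $x^{(0)}$ vanishes outside $I_0$, which implies (\ref{init}). The last assertion of Theorem \ref{main} shows that the two rules then agree at every step.

Condition (\ref{init}) also holds for every initial point suggested in \cite[Remark 1]{LCG}. These have the form $\theta\hat x$ with $0\le\theta\le1$, where $J=\{i\mid b_i>0\}$, $A_J\hat x_J^{[m-1]}=b_J$, and $\hat x\ge0$ vanishes outside $J$. Indeed, (\ref{basic}) with $x=0$ gives $F_J(\theta\hat x)\le(\theta^{m-1}-1)b_J\le0$.

\medskip
The following proposition describes a single step.

\begin{proposition}\label{prop}
Let $0\le x\le z$ with $z$ feasible, let $I=\{i\mid F_i(x)<0\}$, and let $F_I(x)\le\delta\le0$. Then $x^+=T(x,\delta)$ satisfies
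\[
x\le x^+\le z,\qquad F_I(x^+)\le F_I(x)-\delta\le0,\qquad F_i(x^+)\le F_i(x)\quad(i\notin I).
\]
\end{proposition}

\begin{proof}
Let $v\ge x$. In the rows $I$ of (\ref{basic}), the columns outside $I$ contribute nonpositive terms. Dropping them and using (\ref{step}), we get
\begin{equation}\label{key}
F_I(v)\le F_I(x)-\delta+A_I\big(v_I^{[m-1]}-(x_I^+)^{[m-1]}\big).
\end{equation}
For $v=x^+$ this is the second assertion. For $v=z$ it gives $A_I\big(z_I^{[m-1]}-(x_I^+)^{[m-1]}\big)\ge0$, so $x^+\le z$ by Lemma \ref{lem}(ii). The third assertion is row $i$ of (\ref{basic}) with $v=x^+$, because $x_i^+=x_i$ and $a_{ij}\le0$ for $j\ne i$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
Let $\cal A$ be a strong M-tensor. The iterates of Algorithm 1 are nondecreasing and converge to a solution $x^*$ of (\ref{tcp}). The point $x^*$ is the least feasible point above $x^{(0)}$, so it is the least solution when $x^{(0)}=0$. If all $\alpha_k<1$, then $I_k\subseteq I_{k+1}$, and $x_i^{(k+1)}=x_i^{(k)}=x_i^{(0)}$ for $i\notin I_k$.
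\end{theorem}

\begin{proof}
Let $z\ge x^{(0)}$ be any feasible point. Such points exist: by Lemma \ref{lem}(i), we may take $z=tu$ with $t$ large. Proposition \ref{prop} and induction from (\ref{init}) give
\[
x^{(k)}\le x^{(k+1)}\le z,\qquad x_i^{(k)}F_i(x^{(k)})\le0\quad(i\in[n]).
\]
So the iterates increase to a limit $x^*\le z$ with $(x^*)^TF(x^*)\le0$. By (\ref{step}),
\[
\|\delta^{(k)}\|\le\|A\|\,\big\|(x^{(k+1)})^{[m-1]}-(x^{(k)})^{[m-1]}\big\|\to0 .
\]
Since $I_k$ indexes all the negative entries of $F(x^{(k)})$,
\begin{equation}\label{res}
\alpha_{\min}\|\min\{F(x^{(k)}),0\}\|\le\|\delta^{(k)}\|\to0 .
\end{equation}
Hence $F(x^*)\ge0$, and $x^*$ solves (\ref{tcp}). It is the least feasible point above $x^{(0)}$ because $z$ was arbitrary.

If all $\alpha_k<1$, Proposition \ref{prop} gives $F_{I_k}(x^{(k+1)})\le(1-\alpha_k)F_{I_k}(x^{(k)})<0$, so $I_k\subseteq I_{k+1}$. A coordinate outside $I_k$ has therefore never been updated.
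\end{proof}

\section{The Improved Method}

The second method of \cite{LCG} adds a correction to $\delta^{(k)}$, designed to bring the step nearer to a Newton step. For $I\subseteq[n]$ put
\[
r_I(x)=\frac1{m-1}\big(F_I(x)+b_I\big)-A_Ix_I^{[m-1]} .
\]

\noindent
{\bf Algorithm 2 (Li, Chen and Guan \cite{LCG}).}
\begin{itemize}
\item[] {\bf Initial.} Choose $x^{(0)}$ and $\{\alpha_k\}$ as in Algorithm 1, with all $\alpha_k<1$. Put $x^{(-1)}=x^{(0)}$ and $k=0$.
\item[] {\bf Step 1.} Let $I_k=\{i\mid F_i(x^{(k)})<0\}$. Let $\epsilon^{(k)}$ be the componentwise projection of $r_{I_k}(x^{(k)})-r_{I_k}(x^{(k-1)})$ onto the box
\begin{equation}\label{box}
(1-\alpha_k)F_{I_k}(x^{(k)})\le\epsilon\le-\alpha_kF_{I_k}(x^{(k)}).
\end{equation}
\item[] {\bf Step 2.} Put $\delta^{(k)}=\alpha_kF_{I_k}(x^{(k)})+\epsilon^{(k)}$ and $\bar x=T(x^{(k)},\delta^{(k)})$.
\item[] {\bf Step 3.} If $F_{I_k}(\bar x)<0$, set $x^{(k+1)}=\bar x$, increase $k$ by one and return to Step 1. Otherwise replace $\epsilon^{(k)}$ by $0$ and return to Step 2.
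\end{itemize}

\begin{theorem}
Let $\cal A$ be a strong M-tensor. Algorithm 2 is well defined, and all the conclusions of Theorem \ref{main} hold for its iterates.
\end{theorem}

\begin{proof}
The box (\ref{box}) contains $0$, and $\epsilon^{(k)}$ lies in it exactly when $F_{I_k}(x^{(k)})\le\delta^{(k)}\le0$. So Proposition \ref{prop} applies to every trial step. When $\epsilon^{(k)}=0$ it gives $F_{I_k}(\bar x)\le(1-\alpha_k)F_{I_k}(x^{(k)})<0$, so Step 2 is repeated at most once. The test in Step 3 ensures $I_k\subseteq I_{k+1}$.

The proof of Theorem \ref{main} before (\ref{res}) applies unchanged. It shows that the iterates converge and that $\|\delta^{(k)}\|\to0$. Projection onto an interval containing $0$ does not increase absolute values, so by continuity
\[
\|\epsilon^{(k)}\|\le\max_{I\subseteq[n]}\|r_I(x^{(k)})-r_I(x^{(k-1)})\|\to0 .
\]
Thus (\ref{res}) holds with $\|\delta^{(k)}\|+\|\epsilon^{(k)}\|$ in place of $\|\delta^{(k)}\|$, and the proof ends as before.
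\end{proof}

\section{Examples}

Numerical tests of both methods can be found in \cite{LCG}. Here we show by exact calculation that the assumptions we have made explicit, on the initial point and on $\alpha_{\min}$, cannot be omitted.

\medskip\noindent
{\bf Example 1.} Let $m=n=3$, $b=(2,0,2)^T$ and ${\cal A}=2{\cal I}-{\cal B}$, where ${\cal B}\ge0$ and ${\cal B}x^2=(x_2^2,x_1^2,x_1x_3)^T$. Since $\|{\cal B}x^2\|\le\|x\|^2$, we have $\rho({\cal B})\le1$, so $\cal A$ is a strong M-tensor. Here
\[
F_1(x)=2x_1^2-x_2^2-2,\qquad F_2(x)=2x_2^2-x_1^2 .
\]
Every solution has $x_1,x_2>0$, hence $F_1=F_2=0$ and $x_1^2=4/3$. The point $x^{(0)}=(2,0,0)^T$ has $I_0\neq\emptyset$, but no nondecreasing sequence starting there converges to a solution. So the conditions $x^{(0)}\ge0$ and $I_0\ne\emptyset$ alone are not enough.

Nor does it help to read the rule of \cite{LCG} as overwriting the entries outside $I_k$ by zero. With $\alpha_k=0.9$ and $t\ge1$, the pair $(x_1^2,x_2^2)$ would then move as
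\[
(t,0)\ \mapsto\ (0,\,0.45t)\ \mapsto\ (0.9+0.2025t,\,0),
\]
and $0.9+0.2025t\ge1$. Thus $F_1\le-2$ at every second iterate. This happens both from $(2,0,0)^T$ and from the point $\hat x=(1,0,1)^T$ of Remark 1. With the rule (\ref{step}), the iterates from $\hat x$ converge to a solution by Theorem \ref{main}.

\medskip\noindent
{\bf Example 2.} Let $n=1$, $F(x)=x^{m-1}-1$, $x^{(0)}=0$ and $0<\alpha_k<1$. Then $F(x^{(k)})=-\prod_{j<k}(1-\alpha_j)$, which does not tend to zero when $\sum_k\alpha_k<\infty$. So one cannot take $\alpha_{\min}=0$.

\begin{thebibliography}{99}

\bibitem{BP} Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)

\bibitem{Chandra} Chandrasekaran, R.: A special case of the complementary pivot problem. Opsearch 7, 263--268 (1970)

\bibitem{CPZ} Chang, K.C., Pearson, K., Zhang, T.: Perron--Frobenius theorem for nonnegative tensors. Commun. Math. Sci. 6(2), 507--520 (2008)

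\bibitem{DQW} Ding, W., Qi, L., Wei, Y.: M-tensors and nonsingular M-tensors. Linear Algebra Appl. 439(10), 3264--3278 (2013). arXiv:1307.7333

\bibitem{DW} Ding, W., Wei, Y.: Solving multi-linear systems with M-tensors. J. Sci. Comput. 68(2), 689--715 (2016)

\bibitem{GL} Guan, H.B., Li, D.H.: Linearized methods for tensor complementarity problems. J. Optim. Theory Appl. 184(3), 972--987 (2020)

\bibitem{Guo} Guo, C.H.: Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector. arXiv:2210.15171 (2022)

\bibitem{LCG} Li, D.H., Chen, C.D., Guan, H.B.: A lower dimensional linear equation approach to the M-tensor complementarity problem. arXiv:1912.06303 (2019)

\bibitem{LGW} Li, D.H., Guan, H.B., Wang, X.Z.: Finding a nonnegative solution to an M-tensor equation. arXiv:1811.11343 (2018)

\bibitem{LQX} Luo, Z., Qi, L., Xiu, N.: The sparsest solutions to Z-tensor complementarity problems. Optim. Lett. 11(3), 471--482 (2017)

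\bibitem{OR} Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)

\bibitem{Tamir} Tamir, A.: Minimality and complementarity properties associated with Z-functions and M-functions. Math. Program. 7, 17--31 (1974)

\bibitem{XLX} Xie, S.L., Li, D.H., Xu, H.R.: An iterative method for finding the least solution to the tensor complementarity problem. J. Optim. Theory Appl. 175(1), 119--136 (2017)

\end{thebibliography}
\end{document}
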